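# Diverse Why-Provenance for Self-Join-Free Conjunctive Queries: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse why-provenance asks for $k$ distinct explanations of a query answer that maximize the sum of their pairwise symmetric differences. Calautti, Milani and Pieris exhibited a single Datalog rule for which this is NP-hard in data complexity. We determine the data complexity of the problem for every single non-recursive rule without self-joins, with $k$ part of the input. The answer depends on a syntactic parameter that we call interface width. At width at most two, an optimal set of explanations can be computed in polynomial time via minimum-cost flow. At any larger width, the problem is NP-hard. The hard side includes hierarchical queries. We also classify the same queries when explanations may be repeated, and thereby identify those whose hardness is due only to distinctness.

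## 1 Introduction

The why-provenance of a query answer lists the sets of database facts from which the answer can be derived [3]. Since the list can be long and repetitive, Calautti, Milani and Pieris [4] proposed returning a few members that are far apart. For a fixed Datalog query $Q$, their problem is the following.

> **PROBLEM:** $\mathsf{DiverseWhyProvenance}[Q]$
>
> **INPUT:** A database $D$, a tuple $\bar t$, and an integer $k>0$
>
> **OUTPUT:** Distinct explanations $D_1,\dots,D_k$ of $\bar t$ maximizing $\sum_{i<j}|D_i\triangle D_j|$, or **fail** if there are fewer than $k$

They prove NP-hardness for the rule
$$\mathrm{Ans}\ \text{:–}\ P(x_1,\dots,x_5),P_1(x_1),\dots,P_5(x_5),$$
using a result of Merkl, Pichler and Skritek on diverse query answers [13], and then turn to integer programming. This is a self-join-free conjunctive query. Any such query has polynomially many explanations, so the approximation scheme of Cevallos, Eisenbrand and Zenklusen for distances of negative type [5] applies to it. These results leave open when exact optimization is hard.

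***Question 1.*** *For which self-join-free conjunctive queries is diverse why-provenance tractable?*

We give a complete answer. Discard the head variables, and then discard every variable whose atoms all have the same set of variables. What remains of an atom is its *interface*. The problem is NP-hard if three atoms have pairwise incomparable interfaces, and is solvable in polynomial time otherwise.

Earlier work suggests a different boundary. Hanaka et al. [10] compute $k$ maximally diverse shortest paths by minimum-cost flow, and Meliou et al. [12] represent the witnesses of a *linear* query as the paths of a network. However, a flow may use the same path several times, whereas [4] requires distinct explanations. A related gap appears in [13], where a polynomial bound on query complexity is obtained only when duplicates are allowed.

***Question 2.*** *For which of these queries does distinctness change the complexity?*

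We show that, with repetitions, linear queries are tractable and all others are NP-hard. Distinctness therefore matters exactly for the linear queries with three incomparable interfaces. These include hierarchical queries.

Most of the work lies in proving hardness for such queries. We borrow an idea from the reconstruction of three-dimensional sets and hypergraphs with prescribed degrees, due to Brunetti, Del Lungo and Gerard [2] and to Deza et al. [6]. There, the degrees force all triples on one side of a linear threshold, and leave a hard choice among the triples on the threshold. Our input contains neither prescribed degrees nor weights, and all facts have the same cost function. The new step is to build databases whose shape alone induces the exact degrees that are needed. For non-linear queries, we adapt the triangle embedding used for resilience by Freire et al. [8].

**Roadmap.** Section 2 fixes notation and Section 3 states the classification. Section 4 presents the algorithm, Section 5 the lower bounds, and Section 6 some open problems. The proofs are in the appendix.

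## 2 Preliminaries

**Queries.** Throughout, a *query* $Q$ is a single constant-free rule
$$\mathrm{Ans}(\bar x)\ \text{:–}\ R_1(\bar x_1),\dots,R_m(\bar x_m)$$
in which the predicates $\mathrm{Ans},R_1,\dots,R_m$ are pairwise distinct. We identify the body atoms with $1,\dots,m$. The tuple $\bar t$ fixes $\bar x$, so *variable* will mean a variable outside $\bar x$. We write $\mathsf{var}(i)$ for the variables of atom $i$, and $\mathsf{at}(x)$ for the atoms containing $x$. The query is *linear* if its atoms can be ordered so that each $\mathsf{at}(x)$ is an interval.

After the obvious selections, a pair $(D,\bar t)$ amounts to one relation over $\mathsf{var}(i)$ for each atom $i$. Conversely, every such family of relations arises from some $(D,\bar t)$. We describe databases in this way.

**Explanations.** A *witness* is an assignment of the variables that sends each atom to a fact. It *uses* these $m$ facts. The explanations of $\bar t$ are the sets of facts used by single witnesses, and different witnesses give different explanations. All proof trees have height one, so the arbitrary and unambiguous semantics of [4] coincide.

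**Diversity.** Given $k$ witnesses, the *load* $\ell_f$ of a fact $f$ is the number of them that use $f$. Their diversity is
$$\sum_f\ell_f(k-\ell_f)=mk^2-\sum_f\ell_f^2 .$$
We therefore minimize the *cost* $\frac12\sum_f\ell_f^2$. Atoms without variables contribute a constant and are ignored.

## 3 The Dichotomy

**Definition 3.1 (Interface Width).** A variable $x$ is *private* if $\mathsf{var}(i)=\mathsf{var}(j)$ for all $i,j\in\mathsf{at}(x)$. The *interface* of an atom is the set of its non-private variables. The *interface width* of $Q$ is the largest number of atoms whose interfaces are pairwise incomparable under inclusion. ∎

**Theorem 3.2.** *Let $Q$ be a self-join-free conjunctive query.*

1. *If $Q$ has interface width at most two, then $\mathsf{DiverseWhyProvenance}[Q]$ is solvable in polynomial time.*
2. *Otherwise, it is NP-complete to decide, given $D$, $\bar t$, $k$ and a bound, whether some $k$ distinct explanations have diversity at least that bound.*

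Item 1 is Theorem 4.2. Hardness in item 2 follows from Theorems 5.3 and 5.5. Membership in NP holds because there are polynomially many witnesses.

**Example 3.3.** The body $P(x_1,\dots,x_n),P_1(x_1),\dots,P_n(x_n)$ is tractable for $n\le2$ and hard for $n\ge3$. The path $R_1(x_0,x_1),\dots,R_n(x_{n-1},x_n)$ is tractable for $n\le4$ and hard for $n\ge5$. The hierarchical query
$$\mathrm{Ans}\ \text{:–}\ A(x),A'(x,x'),\ B(y),B'(y,y'),\ C(z),C'(z,z')$$
is hard, and deleting any one of its atoms makes it tractable. ∎

The second classification concerns repetitions.

**Theorem 3.4.** *Let $Q$ be a self-join-free conjunctive query. Suppose that the $k$ explanations need not be distinct, and that $k$ is given in unary. Then the problem is solvable in polynomial time if $Q$ is linear, and is NP-hard otherwise.*

## 4 Tractable Queries via Minimum-Cost Flow

We first replace distinctness by capacity constraints. By intersecting relations, we may assume that atoms with the same variables have the same relation.

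A *cell* is a maximal set of witnesses that agree on all non-private variables. Its *capacity* is its cardinality. A *resource* is a maximal set of facts of one atom that agree on the interface. Each cell uses one resource of each atom.

An *allocation* assigns to each cell $C$ an integer $0\le\sigma(C)\le|C|$, with total $k$. The load $\ell_r$ of a resource $r$ is the sum of $\sigma(C)$ over the cells using $r$. Let $q_n(\ell)$ be the least value of $\frac12(\ell_1^2+\dots+\ell_n^2)$ over integers with sum $\ell$. It is attained exactly when these integers differ by at most one, so
$$q_n(\ell+1)-q_n(\ell)=\lfloor \ell/n\rfloor+\tfrac12. \tag{1}$$
The *cost* of $\sigma$ is $\sum_r q_{|r|}(\ell_r)$.

**Lemma 4.1.** *The cost of an allocation $\sigma$ equals the least cost of a set containing $\sigma(C)$ witnesses from each cell $C$. Such a set can be computed in polynomial time.*

It thus suffices to optimize over allocations. At width two, the resources form two trees, and the cells can be drawn as capacitated arcs from one tree to the other.

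**Theorem 4.2.** *If $Q$ has interface width at most two, then $\mathsf{DiverseWhyProvenance}[Q]$ is solvable in polynomial time.*

## 5 Intractable Queries

We show that every remaining query contains one of four patterns, and that each pattern causes hardness.

### 5.1 Regions and Patterns

Two variables are adjacent if they share an atom. A *region* is the union of the sets $\mathsf{at}(x)$ over a non-empty connected set of variables. The union of two intersecting regions is again a region. Regions can be used as if they were variables.

**Lemma 5.1.** *Let $X_1,\dots,X_s$ be regions of $Q$. Let $Q'$ be the query whose $i$-th atom has the variables $\{X_j: i\in X_j\}$. Every database for $Q'$ can be translated in polynomial time into one for $Q$, with a bijection between their witnesses that preserves the cost of every set and multiset.*

Two regions *cross* if they meet and neither contains the other. A region is *nested* if it properly contains a region. Given regions $X$ and $Y$, a region $Z$ is *open* if some region $V\supseteq X\cup Y$ meets $Z$ without containing it.

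**Definition 5.2 (Patterns).**

1. A *triangle pattern* consists of regions $X,Y,Z$, any two of which share an atom outside the third.
2. A *block pattern* consists of disjoint regions $X,Z$ and one of the following:
   - (a) a region $Y\not\subseteq X\cup Z$ that crosses both;
   - (b) regions $U\supseteq X$ and $V\supseteq Z$ with $X\not\subseteq V$, $Z\not\subseteq U$ and $U\cap V\not\subseteq X\cup Z$, such that $X$ meets $V$ or is nested, and $Z$ meets $U$ or is nested.
3. A *product pattern* consists of pairwise disjoint regions $X,Y,Z$, where $X,Y$ are nested and $Z$ is nested or open.
4. A *graph pattern* consists of crossing regions $X,Y$ and a region $Z$, disjoint from both, that is nested or open. ∎

**Theorem 5.3.** *Every non-linear query has a triangle pattern. Every linear query of interface width at least three has a block, product or graph pattern.*

### 5.2 Prices and Equilibria

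We merge resources that are used by the same cells when convenient, adding their cost functions. Let $\varphi_r$ be the cost function of a resource $r$. It *accepts* the load $\ell$ at *price* $p$ if $\ell$ minimizes $\varphi_r(\ell)-p\ell$ over the integers. By convexity, this means
$$\varphi_r(\ell)-\varphi_r(\ell-1)\le p\le\varphi_r(\ell+1)-\varphi_r(\ell).$$

Fix rational prices $p_r$ and a rational threshold $\lambda$. The price $p(C)$ of a cell is the total price of its resources. The cell is *cheap*, *tied* or *expensive* according as $p(C)$ is below, equal to or above $\lambda$. An *equilibrium* is an allocation in which cheap cells are full, expensive cells are empty, and every resource accepts its load. The following is a form of Lagrangian duality.

**Lemma 5.4.** *From a database, $k$, prices and a threshold, one can compute in polynomial time a lower bound on the cost that is attained exactly by the equilibria.*

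Hence it suffices to construct databases and prices for which the existence of an equilibrium is NP-hard. The prices serve only in the analysis and in computing the bound.

**Theorem 5.5.** *If $Q$ has one of the four patterns, then the decision problem of Theorem 3.2(2) is NP-hard. For a triangle pattern, this also holds with repetitions.*

## 6 Conclusion

Interface width settles the data complexity of diverse why-provenance for self-join-free conjunctive queries under the sum measure. It can be read off the rule, so a system can tell in advance whether a flow computation can replace the integer program of [4].

Self-joins and unions of rules remain open. With self-joins, different witnesses can yield the same explanation, which invalidates our exchange argument. It would also be interesting to classify the measure that takes the minimum pairwise distance.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.4

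Hardness follows from Theorems 5.3 and 5.5. For a linear query, we combine [10] and [12]. Order the atoms linearly and put $\mathsf{var}(0)=\mathsf{var}(m+1)=\emptyset$. Layer $i$ of a network consists of the assignments to $\mathsf{var}(i)\cap\mathsf{var}(i+1)$. Each fact of atom $i$ is an arc from layer $i-1$ to layer $i$, with cost $\ell^2/2$ for flow $\ell$.

Since every $\mathsf{at}(x)$ is an interval, the paths from layer $0$ to layer $m$ are exactly the witnesses. Compute an integral flow of value $k$ with minimum convex cost [1], and decompose it into paths. □

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

The loads of the facts in a resource $r$ sum to $\ell_r$, which gives the lower bound.

For the converse, select any $\sigma(C)$ witnesses from each cell $C$. Suppose that facts $f,f'$ in one resource of atom $i$ satisfy $\ell_f\ge\ell_{f'}+2$. They differ only on private variables. These occur only in atoms with variable set $\mathsf{var}(i)$, and all such atoms have the same relation. Overwriting the values of $f$ with those of $f'$ therefore maps the witnesses using $f$ injectively to witnesses using $f'$. It preserves the cell, and the facts of all atoms with other variable sets.

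Some selected witness has an unselected image, and exchanging the two lowers the cost by at least one. After at most $mk^2/2$ exchanges, the loads within each resource differ by at most one, and the bound is attained. □

### B.2 Proof of Theorem 4.2

Enumerate the witnesses, and fail if there are fewer than $k$. Resources with empty interface have load $k$ and can be ignored. By Dilworth's theorem, the non-empty interfaces split into two possibly empty chains $I_1\subsetneq\dots\subsetneq I_s$ and $J_1\subsetneq\dots\subsetneq J_t$. Put $I_0=J_0=\emptyset$.

Build a tree whose nodes at depth $j$ are the restrictions of the cells to $I_j$, with arcs from each assignment to its extensions. Its root is the source. Build the analogous tree for the second chain, with arcs directed towards its root, the sink. For each cell $C$, add an arc of capacity $|C|$ from its restriction to $I_s$ to its restriction to $J_t$.

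Integral flows of value $k$ correspond to allocations. The flow on the arc between a tree node and its parent is the load of each resource with that interface assignment. Charge the arc the sum of the costs of these resources, which is convex by (1). Since $k$ is polynomially bounded, an optimal flow can be found in polynomial time [1]. Lemma 4.1 converts it into an optimal set of explanations. □

## C Proofs of Section 5

### C.1 Proof of Lemma 5.1

Let $S_j$ be a connected set of variables defining $X_j$. Give each variable $x$ of $Q$ the tuple of values of those $X_j$ with $x\in S_j$. This translates each fact of atom $i$ of $Q'$ into a fact of atom $i$ of $Q$, because $x\in S_j\cap\mathsf{var}(i)$ implies $i\in X_j$. The translation is injective, because $i\in X_j$ implies that such an $x$ exists.

Choose one fact for each atom. As each $S_j$ is connected, the translated facts agree on all variables of $Q$ exactly when the original facts agree on all $X_j$. □

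### C.2 Proof of Theorem 5.3

Tucker's theorem [14] concerns a bipartite graph with sides $V_1,V_2$. Either $V_2$ can be ordered so that the neighborhood of each vertex of $V_1$ is an interval, or $V_2$ has three vertices any two of which are joined by a path avoiding the neighborhood of the third. Applied to the variable–atom incidence graph of a non-linear query, the variables on the three paths define a triangle pattern.

Now let $Q$ be linear of width at least three. Order its atoms so that all regions are intervals. Call a region *split* if some region meets it without containing it. Nested regions are split, and so is $\mathsf{at}(x)$ for non-private $x$.

For atoms $a<b<c$, the *trace* of a region is its intersection with $\{a,b,c\}$. We use two kinds of configuration:

- A *1-configuration* consists of split regions $X,Y,Z$ with traces $\{a\},\{b\},\{c\}$.
- A *2-configuration* consists of regions $X,U,V,Z$ with traces $\{a\},\{a,b\},\{b,c\},\{c\}$, where $X,Z$ are split.

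Take $a<b<c$ with incomparable interfaces. Non-private variables supply four split regions: $X$ contains $a$ but not $b$; $U$ contains $b$ but not $c$; $V$ contains $b$ but not $a$; and $Z$ contains $c$ but not $b$. If $a\in U$ and $c\in V$, we have a 2-configuration. Otherwise we have a 1-configuration.

**Case 1: A 2-configuration exists.** Choose one, over all triples of atoms, whose regions have maximum total size. Then $X\subseteq U$, since otherwise $U\cup X$ could replace $U$. Likewise $Z\subseteq V$.

Suppose that $X$ neither meets $V$ nor is nested. Being split, it crosses some region $W$. If $b\notin W$, then $X\cup W$ could replace $X$. If $b\in W$, then $W$ misses the first atom $a'$ of $X$, and $X,U,V\cup W,Z$ is a larger 2-configuration on $a'<b<c$. Both are contradictions. The same argument applies to $Z$, so we have a block pattern of type (b).

**Case 2: No 2-configuration exists.** Choose a 1-configuration of maximum total size. We may take $a$ to be the first atom of $X$, and $c$ the last atom of $Z$. We establish two claims.

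*(i) If $Z$ misses $Y$ and is not nested, then $Z$ is open via a region with trace $\{a,b\}$.* Let $W$ cross $Z$. Then $b\in W$, since otherwise $Z\cup W$ could replace $Z$. Hence $c\notin W$, as $W\not\supseteq Z$. Finally $a\in W$, since otherwise $Y\cup W$ could replace $Y$. Thus $W$ stretches from $a$ into $Z$, and contains $X\cup Y$.

The mirror statement holds for $X$. The two hypotheses cannot both hold, as they would give a 2-configuration.

*(ii) If $Y$ misses both $X$ and $Z$, then $Y$ is nested.* Otherwise some $W$ crosses $Y$. By symmetry, assume that $W$ extends beyond $Y$ on the right. Then it lies to the right of the first atom $b'$ of $Y$. If $c\notin W$, then $Y\cup W$ could replace $Y$. If $c\in W$, then $W\supsetneq Z$, and $X,Y,W$ is a larger 1-configuration on $a<b'<c$.

If $Y$ meets both $X$ and $Z$, we have a block pattern of type (a). If it meets exactly one of them, (i) gives a graph pattern. If it meets neither, (i) and (ii) give a product pattern, after exchanging $X$ and $Z$ if necessary. □

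### C.3 Proof of Lemma 5.4

The cost of an allocation $\sigma$ equals
$$\lambda k+\sum_r\bigl(\varphi_r(\ell_r)-p_r\ell_r\bigr)+\sum_C\bigl(p(C)-\lambda\bigr)\sigma(C).$$
Minimize each summand separately, over $\ell_r\in\mathbb Z$ or $0\le\sigma(C)\le|C|$. An allocation attains all these minima exactly when it is an equilibrium. □

### C.4 Proof of Theorem 5.5: Triangle and Block Patterns

By Lemma 5.1, we treat the regions of a pattern as variables, together with the regions that make them nested or open where these are needed.

In *demand coloring*, we are given a bipartite graph $H$ and integers $d_u(1),d_u(2),d_u(3)\ge0$ summing to $\deg(u)$ for each vertex $u$. We must color the edges so that $u$ meets exactly $d_u(i)$ edges of color $i$. This problem is NP-hard under either of the following restrictions.

**(D1)** *All demands are in $\{0,1\}$ and all degrees are in $\{2,3\}$.* Extending a partial proper 3-edge-coloring of a cubic bipartite graph is NP-complete [7]. Delete the colored edges, and let each vertex demand its unused colors. While some vertex has degree one, assign the forced color to its edge and delete that edge, updating the demands and rejecting on a conflict. Finally, delete isolated vertices.

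**(D2)** *All demands are in $\{0,\Gamma\}$, for any fixed integer $\Gamma\ge1$.* Take $\Gamma$ copies of an instance of (D1). Whenever $d_u(i)=1$, raise this demand to $\Gamma$ in each copy. Also add $\Gamma-1$ vertices adjacent to all copies of $u$, each demanding only color $i$. The new edges have forced colors, and leave the original demands.

**Triangle pattern.** Start from (D1), and take three disjoint copies with the colors shifted cyclically. Let $k$ be the number of edges. Let $X,Y,Z$ range over left vertices, right vertices and colors. Atoms over $\{X,Y\}$ store the edges. Atoms over $\{X,Z\}$ or $\{Y,Z\}$ store the pairs $(u,i)$ with $d_u(i)=1$. All other atoms store all tuples over their variables.

If atom $j$ has $n_j$ facts, the cost is at least $\sum_jq_{n_j}(k)$. Equality holds exactly when the loads within each atom differ by at most one. Each binary relation has $k$ facts, so equality forces load one on all of them, and yields a coloring.

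Conversely, a coloring gives $k$ distinct witnesses. Their loads are $1$ on binary facts, $2$ or $3$ on vertices, $k/3$ on colors, and $0$ or $1$ on ternary facts. Hence equality holds. The argument is unchanged if repetitions are allowed.

**Facts about prices.** The remaining reductions use the following consequences of (1).

- Accepted loads are non-decreasing in the price. At a price outside $\frac12\mathbb Z$, exactly one load is accepted.
- A resource of *weight* $w\geq 1$ is a merger of $w$ single facts, and has cost $w\ell^2/2$. At price $w\ell$ it accepts only $\ell$, and we say that it is *fixed at* $\ell$. At price $w(\ell+\frac12)$ it accepts exactly $\ell$ and $\ell+1$.
- Whenever we use nestedness of $X$, via $X'\subsetneq X$, the variable $X'$ is private. A value of $X$ with $n$ values of $X'$ is a *nested group* of *mass* $n$. With $\alpha=|X\setminus X'|$ and $\beta=|X'|$, its cost is $\alpha\ell^2/2+\beta q_n(\ell)$. For every integer $L$,
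$$\text{at price }(\alpha n+\beta)L\text{ it accepts only the load }nL. \tag{2}$$

**Block pattern.** We describe a database by a bipartite graph in which left vertices own *rows* and right vertices own *columns*. Each edge *admits* some rows of its left end and some columns of its right end. The variables $X$ and $Z$ range over rows and columns.

In type (a), $Y$ ranges over edges, and we call both sides *plain*. In type (b), $U$ and $V$ range over left and right vertices. The left side is then *plain* if $X$ meets $V$, and *nested* otherwise. The right side is treated symmetrically throughout.

On a plain side, rows have mass one and weight $\alpha>0$. The atoms in $X\cap Y$ or $X\cap V$ store the admitted row–edge pairs, which we may therefore choose freely. On a nested side, rows are nested groups, and each edge admits all rows of its left end. Every other atom stores all edges, all left vertices or all right vertices, according to its variables.

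The cells are the admitted triples (row, edge, column), with capacity the product of the two masses. Edges have positive weight. Vertices may have weight zero, in which case their price is zero and they impose no condition.

*Main part.* On a nested side, choose masses $n_1,n_2,n_3$ such that the numbers $a_i=\alpha n_i+\beta$ satisfy $a_{i+1}>2a_i$. On a plain side, put $n_i=1$. Define $n'_j$ likewise on the right. Let $\Gamma$ be the product of the six masses, and take an instance $H$ of (D2).

Give each left vertex rows $1,2,3$ and each right vertex columns $1,2,3$, with these masses. The edges of $H$ admit all of them. We will make the cell $(i,uv,j)$ cheap, tied or expensive according as $i+j$ is below, equal to or above $4$. Color $i$ will be represented by one witness in $(i,uv,4-i)$.

Let $g_i=n_i\sum_{j<4-i}n'_j$. Fix each edge of $H$ at $g_1+g_2+g_3+1$, and call its price $e_0$. On a plain side, give each pair (row $i$, edge of $H$) the price $e_i$ at which it accepts $g_i$ and $g_i+1$. On a nested side, put $e_i=0$. The intended load of row $i$ of $u$ from the edges of $H$ is
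$$m_i(u)=\deg(u)\,g_i+d_u(i),$$
which is a bounded multiple of $\Gamma$. On the right, column $j$ uses the demand for color $4-j$.

Let $\Delta$ be a sufficiently large constant, divisible by all the numbers $a_i$ of nested sides. Below, $O(1)$ terms are independent of $\Delta$. Give row $i$ the price $i\Delta$ on a nested side, and $i\Delta+\frac13-e_i$ on a plain side. It then accepts a unique load $T_i$. Fix each left vertex of $H$ at $T_1+T_2+T_3$.

The prices of the vertex, the row and the row–edge pair now sum to $P+i\Delta$, where $P\ge0$ depends on neither $u$ nor $i$. The right side gives $P'+j\Delta$. With
$$\lambda=P+P'+e_0+4\Delta,$$
the cells of $H$ have the status announced above.

*Padding.* We must supply row $i$ of $u$ with a further load of $T_i-m_i(u)$ from cheap cells. Every new vertex below has a single row or column, of mass one. Every new resource is fixed at the load it receives from the cells that we declare cheap.

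On a plain side, join $u$ to $T_i-m_i(u)$ new right vertices, by edges admitting only row $i$. Declare the new cells cheap. Their prices are at most $P+3\Delta+O(1)<\lambda$, as required.

On a nested side, (2) gives $T_i=n_i\,i\Delta/a_i$. The numbers $t_i=(T_i-m_i(u))/n_i$ are integers, and $t_1>t_2>t_3>0$ for large $\Delta$. Put $t_4=0$. For each $i$, join $u$ to $t_i-t_{i+1}$ new right vertices $v$, and declare the cells of $uv$ cheap exactly for rows $1,\dots,i$. In total, this supplies row $i$ with load $n_it_i$.

To make the prices agree with this declaration, join $v$ to $s$ new left vertices, and declare these $s$ cells cheap too. The total price of $v$ and its column is $w(n_1+\dots+n_i+s)$, for a constant $w>0$. Choose $s$ to bring this within $w$ of
$$\lambda-P-(i+\tfrac12)\Delta\ \ge\ \Delta/2.$$
The cell of $uv$ in row $i'$ then has price $\lambda+(i'-i-\frac12)\Delta+O(1)$. The other $s$ cells have price at most $\lambda-\frac32\Delta+O(1)$. All declarations are therefore correct, and no new cell is tied.

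*Correctness.* Let $k$ be $|E(H)|$ plus the total capacity of the cheap cells. An equilibrium places exactly one unit in the tied cells of each edge of $H$. The rows and columns accept their loads exactly when the represented colors meet the demands. In that case all other resources accept their loads too. Thus equilibria correspond to demand colorings, and Lemma 5.4 applies. □

### C.5 Proof of Theorem 5.5: Product and Graph Patterns

We reduce from *numerical matching*: given three lists of $N$ integers in unary, partition them into $N$ triples of sum zero, each with one entry from each list. This is NP-complete [9, problem SP16]. We first develop two tools.

**Open groups.** Suppose that $Z$ is open via $V$, and put $\alpha=|Z\cap V|$ and $\beta=|Z\setminus V|$. All *ordinary* witnesses give $V$ one common value. For a value $z$ of $Z$, we may add the facts of $b$ *background* witnesses, each having $Z=z$ and fresh values for all other variables. This creates no other witnesses, because $V$ contains $X\cup Y$ and meets $Z$. We call $z$ an *open group* of mass one, with cost $\alpha\ell^2/2+\beta(\ell+b)^2/2$ at ordinary load $\ell$.

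Such a group can be treated as a single resource, provided that it accepts a positive load and its price satisfies $p+m<\lambda$. Both conditions will hold below. Indeed, write $p=\alpha y+\beta(y+b)$, so that $y>0$. Give these two summands as prices to the merged facts of $z$ in $Z\cap V$ and in $Z\setminus V$. Fix all fresh facts at one.

Background cells then have price at most $p+m$, so they are cheap. When they are full, the two resources accept their loads exactly when $|\ell-y|\le\frac12$, that is, when the group accepts $\ell$.

Finally, the atoms of $V\setminus(X\cup Y\cup Z)$ have facts common to all ordinary witnesses. Fix them at $k$ and add their prices to $\lambda$. Then add the number of background witnesses to $k$. We leave these adjustments implicit from now on.

**Choosing groups.** Let $\tau$ be an integer, sufficiently large in terms of $Q$. Put
$$\nu=\tau^{10},\qquad M=\nu^3,\qquad \Theta\in\{M,M^2\},\qquad\Lambda=\nu\Theta .$$

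**Lemma C.1.** *Let $\Lambda\le p\le\tau\Lambda$, and let $L$ be an integer with $\Theta\le L\le\tau\Theta$. The following hold both for nested and for open groups.*

*(a) For every integer $\mu\ge M/4$, there is a family of groups of total mass $\mu$, each of which accepts $L$ times its mass at some price within $\Lambda/100$ of $p$.*

*(b) If $p\notin\frac12\mathbb Z$, there is a group of mass $\mu\le2\tau\nu$ whose accepted load $F$ at price $p$ satisfies $|F/\mu-L|\le\Theta/100$. For nested groups, $\mu$ can be any of three distinct primes, all at least $\tau$.*

*Proof.* For open groups, take $b=\lfloor(p-(\alpha+\beta)L)/\beta\rfloor\ge0$. The group accepts $L$ at the price $(\alpha+\beta)L+\beta b$, which is within $\beta$ of $p$. At price $p$ it accepts $L$ or $L+1$. Both claims follow.

For nested groups, let $n_0=p/(\alpha L)\in[\nu/(\alpha\tau),\tau\nu]$. For (a), put $n=\lfloor n_0\rfloor$. As $\mu\ge n^2$, we can write $\mu$ as a sum of copies of $n$ and $n+1$. The prices given by (2) are within $(\alpha+\beta)L\le\Lambda/100$ of $p$.

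For (b), the gap after a prime $x$ is $O(x^{5/8+\varepsilon})$ for every $\varepsilon>0$ [11]. Hence $[n_0,n_0+n_0^{3/4}]$ contains three primes. For any such prime $\mu$, monotonicity and (2) give $|F/\mu-p/(\alpha\mu+\beta)|\le1$. Moreover,
$$\Bigl|\frac{p}{\alpha\mu+\beta}-L\Bigr|=O(Ln_0^{-1/4})=O(\Theta\,\tau^{-5/4}).\qquad\square$$

In both reductions, $\tau$ is polynomial in the input size. The databases therefore have polynomial size, and all choices can be made in polynomial time.

**Product pattern.** There are three sides $X,Y,Z$, each consisting of groups. The cells are all triples with one group from each side, and the capacity of a cell is the product of its masses. We arrange the groups in *classes*, and give each class $c$ a *level* $v(c)$. A triple of classes, one from each side, is *negative* or *zero* according to the sum of its levels.

*Classes.* For each distinct number in the $i$-th list, create a *main* class $c$ of that level on side $i$. Its demand $d_c$ is the multiplicity of the number.

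To *attach a pair* to a class $c$, add one class on each of the other two sides, at integer levels $s$ and $-v(c)-s$. Choose $s$ so that the levels on each side stay distinct, and so that the only new zero triple consists of $c$ and the pair. With $r$ classes present, this excludes $O(r^2)$ values of $s$, so all levels remain polynomially bounded. Now proceed as follows.

1. Attach a pair of *sponge* classes, with demand zero, to each main class. Main and sponge classes are called *exact*.
2. Attach two pairs $(s_c,t_c)$ and $(s'_c,t'_c)$ to each exact class $c$.
3. Replace each $s_c$ by two classes $s_c^-,s_c^+$ at levels $v(s_c)-\frac14$ and $v(s_c)+\frac14$. Do the same for $s'_c$.
4. Let $K=3\lceil\max|v|\rceil+3$. Add a *base* class of level $-K$ to each side.

Every triple containing a base class is negative. Every triple containing a non-exact class has a level sum of absolute value at least $\frac14$. A triple containing $s_c^-$ keeps its sign when $s_c^-$ is replaced by $s_c^+$, unless its other members are $c$ and $t_c$. The same holds for the primed classes.

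*Masses and prices.* Let $r$ be the number of classes. Take $\tau\ge4r^2+4K+N$ and $\Theta=M^2$. Set
$$p_c=\Lambda(2K+v(c))+\tfrac13,\qquad\lambda=6K\Lambda+1 .$$
Each exact class will be a single group with price $p_c$ and mass $\mu_c\le 2\tau\nu$. The other classes have the following total masses $\mu$, for integers $h_c,h'_c$ of absolute value at most $3M/4$ to be chosen.

| base | $t_c$ | $t'_c$ | $s_c^-$ | $s_c^+$ | $s_c'^-$ | $s_c'^+$ |
|---|---|---|---|---|---|---|
| $M$ | $M$ | $M+1$ | $M+h_c$ | $M-h_c$ | $M+h'_c$ | $M-h'_c$ |

Every group in a class $c$ will have a price within $\Lambda/100$ of $p_c$. The cheap cells are then those of negative triples, and the tied cells are those of zero triples. From the cheap cells, a group in class $c$ receives its mass times
$$L_c=\sum_{(c,c',c'')\text{ negative}}\mu_{c'}\mu_{c''}\ \in\ [M^2,\tau M^2].$$

For an exact class $c$, the sign property above gives
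$$L_c=L_c^0+e_c+h_cM+h'_c(M+1). \tag{3}$$
Here $L_c^0$ is the value of $L_c$ when all exact masses and all $h,h'$ are zero. The term $e_c$ comes from triples with a second exact class. It depends on no $h$ or $h'$, and $0\le e_c\le\tau^2\nu M\le M^2/100$.

*Tuning.* Choose each exact group by Lemma C.1(b), applied to $p_c$ and $L_c^0$, and let $F_c$ be its accepted load. Make the masses of each main class and its two sponges pairwise coprime. By the Chinese remainder theorem, there is an integer $\rho\ge0$, smaller than the product of these masses, such that
$$\rho\equiv F_c-d_c\pmod{\mu_c}$$
for all three classes $c$. That product is the capacity of their common cell. Write $\rho_c=\rho$ for each of the three.

We want $L_c=(F_c-d_c-\rho_c)/\mu_c$. Since $\rho_c\le8\tau^3M$, this target differs from $L_c^0+e_c$ by an integer $\eta$ with $|\eta|\le M^2/10$. Choose $h'_c\equiv\eta\pmod M$ with $|h'_c|\le M/2$, and put $h_c=(\eta-h'_c(M+1))/M$. Then $|h_c|\le3M/4$. By (3), all targets are met simultaneously.

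All masses, and hence all $L_c$, are now determined. Realize the non-exact classes by Lemma C.1(a).

*Correctness.* Let $k$ be the total capacity of the cheap cells, plus $N$, plus the sum of $\rho_c$ over the main classes. Non-exact groups lie in no tied cell, and accept the load that the cheap cells give them. An exact group $c$ accepts its load exactly when it receives $d_c+\rho_c$ from tied cells.

A sponge lies in only one tied cell, which must therefore carry $\rho_c$. What remains is to give each main class exactly $d_c$ units, using zero triples of main classes. Their cells have capacity at least $\tau\ge N$. Thus an equilibrium exists exactly when the numerical matching instance is solvable.

**Graph pattern.** The values of $X$ and $Y$ are the vertices of a bipartite graph. Its left vertices, right vertices and edges have weights $\alpha_1=|X\setminus Y|$, $\alpha_2=|Y\setminus X|$ and $\kappa=|X\cap Y|$. The values of $Z$ are groups, arranged in *$Z$-classes*. The cells are all pairs of an edge and a group, with capacity the mass of the group.

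Consider a component that is a star with a left center and $n$ edges, each of load $L$. If all its resources are fixed at their loads, then an edge and its two ends have total price $(\alpha_1n+\kappa+\alpha_2)L$. This has the form (2). Hence Lemma C.1(a) also provides *star classes*, whose mass is their number of edges.

*Skeleton.* Let $A$ bound the absolute values of the input numbers. Vertices and classes have levels, and the level of an edge is the sum of the levels of its ends.

1. Create main $Z$-classes $c$ with demands $d_c$ from the third list, as before. For each entry of the first or second list, create a left or right *main* vertex of that level. Join a left and a right main vertex if their levels sum to $-v(c)$ for a main class $c$.
2. For each main class $c$, add a *sponge edge* with two new ends, of levels $0$ and $-v(c)$. All vertices so far are called *exact*.
3. For each exact vertex $u$, take two integers $s_u,s'_u$ from $A+1,A+2,\dots$, never reusing one. Add $Z$-classes of levels $s_u\mp\frac14$ and masses $M\pm h_u$. Do the same with $s'_u$ and $h'_u$.
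4. Let $r$ be the number of $Z$-classes plus one. Give each exact vertex $u$ a set of $2r$ new neighbors of level $-v(u)-s_u$, and one new neighbor of level $-v(u)-s'_u$.
5. For each main class $c$, add star classes of levels $-v(c)\mp\frac14$ and masses $M\pm h_c$.
6. Let $K=3\lceil\max|v|\rceil+3$. Add a base $Z$-class and a base star class, both of level $-K$ and mass $M$.

Later we attach *pendant edges*, each with a new leaf, to skeleton vertices. Take $\Theta=M$. Take $\tau$ at least ten times the sum of $K$, $N$ and the numbers of classes, skeleton vertices and skeleton edges. Each main class will be one group of mass $\mu_c\le2\tau\nu$. The total mass $W$ of the $Z$-classes then lies in $[M,rM]$, and depends on no $h$ or $h'$.

Put $\lambda=6K\Lambda+1$. The *nominal price* of a skeleton vertex or $Z$-class of level $v$ is $\Lambda(2K+v)$. For an edge in a star class of level $v$, together with its ends, it is $\Lambda(4K+v)$. For other edges and for pendant leaves it is zero. All actual prices will be within $\Lambda/100$ of the nominal ones.

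It follows that all cells of pendant edges are cheap. Any other cell is cheap or expensive according to the sign of its level sum. A non-zero sum has absolute value at least $\frac14$. The sum is zero only for a main or sponge edge of level $-v(c)$ paired with the main class $c$.

*Tied cells.* Process the main classes $c$ by increasing level. Let $B_c$ be the total mass of the $Z$-classes of lower level. These are the base class and earlier main classes, so $B_c$ is already known. Set
$$p_c=\Lambda(2K+v(c))+\tfrac13-\kappa(B_c+\tfrac12).$$
Let $L_c^0$ be $M$ times the number of star classes of level below $-v(c)$. Choose the group $c$ by Lemma C.1(b), applied to $p_c$ and $L_c^0$. Let $F_c$ be its accepted load, and let $\rho_c\in[0,\mu_c)$ be congruent to $F_c-d_c$ modulo $\mu_c$.

Give the main edges of level $-v(c)$ the price $\kappa(B_c+\frac12)$. Give the sponge edge of $c$ the price $\kappa(B_c+\rho_c+\frac12)$. Give each exact vertex its nominal price plus $\frac13$, except that one end of the sponge edge of $c$ gets $\kappa\rho_c$ less. All cells with level sum zero are now tied.

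Each exact vertex $u$ accepts a unique load $F_u$. Put $d_u=1$ for main vertices, and $d_u=\rho_c$ for the ends of the sponge edge of $c$.

*Tuning the vertices.* We want the cheap cells to give each exact vertex $u$ the load $F_u-d_u$. With no pendant edges and all $h,h'$ zero, they give at most $\tau W<F_u-d_u$. Each pendant edge adds $W$. Attach pendant edges until the remaining deficit $\eta$ lies in $[0,W)$, and write
$$\eta=2r\,h_u+h'_u,\qquad 0\le h'_u<2r,\qquad 0\le h_u\le M/2 .$$
Among skeleton and pendant edges, $h_u$ affects only the $2r$ edges of level $-s_u$, raising the load of each by $h_u$. Likewise, $h'_u$ affects only the edge of level $-s'_u$. So all deficits vanish simultaneously.

Next, attach pendant edges to each vertex added in step 4, until its weight times its load is within $mW$ of its nominal price. Fix these vertices, their edges, and all pendant edges and leaves at the loads given by the cheap cells. Each skeleton vertex has at most $\tau\nu$ pendant edges. Hence at most $M/100$ edges lie outside the star classes.

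*Tuning the main classes.* The number of edges that form a cheap cell with $c$ is $L_c^0+e_c+h_c$, where $e_c\le M/100$ counts those outside the star classes. Choose $h_c$ to make this number equal to $(F_c-d_c-\rho_c)/\mu_c$. Then $|h_c|\le M/50+N+1\le M/2$. This does not change the load of any skeleton vertex.

All masses are now determined. In each star class and each non-main $Z$-class, the load per unit of mass lies in $[M,\tau M]$. Realize these classes by Lemma C.1(a).

*Correctness.* Let $k$ be the total capacity of the cheap cells plus $N+\sum_c\rho_c$. In an equilibrium, the ends of the sponge edge of $c$ force its tied cell to carry $\rho_c$. Each main vertex must receive one unit from the tied cells of main edges, and each main class $c$ must receive $d_c$ units from them. These units form a numerical matching.

Conversely, a numerical matching, together with the amounts $\rho_c$, respects all capacities and gives every resource an accepted load. Lemma 5.4 completes both reductions. □
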